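# Statistical lower bounds from feasible policies for multistage stochastic linear programs with noisy right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical upper bound for a multistage stochastic program comes from simulating a feasible policy, whereas the standard consistent lower bound needs a sample tree whose size is exponential in the number $T$ of stages. We show that, in the presence of noise, a good policy makes the tree unnecessary. We consider linear programs with complete recourse, Lipschitz cost-to-go functions, state sets of diameter at most $D$, and Gaussian noise of size $\sigma\le D$ that enters the right-hand sides through every state coordinate. We are given a conditional simulator and a black-box policy satisfying a moment condition. From polynomially many scenarios and two-stage linear programs we construct an estimator whose mean is at least the optimality gap $G$ of the policy. If the noise carries no information about the future, the mean is at most $\tilde O(\sqrt T D/\sigma)\,G+\varepsilon$. Under general serial dependence it is of order $\sqrt\delta$, up to polynomial factors and $\varepsilon$, whenever $G\le\delta$. No procedure with polynomially many samples can improve the exponent of $1/\sigma$ in the first bound or that of $\delta$ in the second. Nor can such a procedure, in general, estimate the optimal value itself or validate an optimal policy without noise.

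**Key words:** Multistage stochastic programming, Statistical bounds, Optimality gap, Conditional sampling, Score function, Sample complexity

## 1 Introduction

A solution computed for a stochastic program is usually only approximate, and one wants to know how far it is from optimal. For a two-stage problem

$$\operatorname*{Min}_{x\in X}\ \mathbb E[F(x,\xi)] \tag{1.1}$$

there is a satisfactory answer. Given $\bar x\in X$ and a random sample $\xi^1,\dots,\xi^N$, one computes

$$\frac1N\sum_{j=1}^N F(\bar x,\xi^j)-\min_{x\in X}\frac1N\sum_{j=1}^N F(x,\xi^j). \tag{1.2}$$

The mean of (1.2) is at least the optimality gap of $\bar x$, and under standard conditions exceeds it by $O(N^{-1/2})$. This method is due to Norkin, Pflug and Ruszczyński [15] and to Mak, Morton and Wood [13].

Shapiro [20] examined what remains of it when there are $T\ge3$ stages. He calls an estimator a *valid* statistical lower bound if its mean is at most the optimal value $v^*$, and he identifies two difficulties. A valid upper bound requires an implementable and feasible policy, and a good policy may be hard to find. A consistent sample average lower bound requires conditional sampling, which with $N$ branches per node produces $N^{T-1}$ scenarios. The gap estimators of Chiralaksanakul and Morton [8] use such trees, and their exponential size cannot in general be avoided by sample average approximation [17], [21].

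Suppose that the first difficulty has been overcome, by whatever method, and that we hold a policy with a small gap $G$. Does it still take exponentially many scenarios to demonstrate that the gap is small?

The goal of this paper is to answer this question for linear programs with complete recourse, bounded states and Lipschitz cost-to-go functions. From polynomially many scenarios we construct a nonnegative random variable $\Gamma$ with $\mathbb E\Gamma\ge G$. The simulated cost of the policy minus $\Gamma$ is then a valid lower bound. Let $D$ bound the diameters of the state sets and let $M$ bound suitable moments of the costs. Suppose that the inflow to the state contains white Gaussian noise of size $\sigma\le D$, which the simulator reports. If this noise says nothing about later data, then

$$G\le \mathbb E\Gamma\le 23\,\frac D\sigma\sqrt{\lambda T}\;G+\varepsilon, \tag{1.3}$$

where $\lambda$ is logarithmic in the parameters (Theorem 4.1). The remaining data may depend on the past in any way. If the noise cannot be separated from the rest of the inflow, as for autoregressive inflows, then for a prescribed $\delta\in(0,M]$,

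$$G\le \mathbb E\Gamma\le 6T\,\frac D\sigma\sqrt{M\delta}+\varepsilon\qquad\text{whenever } G\le\delta \tag{1.4}$$

(Theorem 4.2). One replication of $\Gamma$ uses $O(\varepsilon^{-4})$ scenarios, with a constant that is polynomial in $T$ and the other parameters. The policy need not be continuous or come with a value function. Its quality is measured only by its expected cost.

Theorem 5.1 shows that the exponent of $1/\sigma$ in (1.3) and the square root in (1.4) are optimal among procedures with polynomial sample size, and that the noise cannot be dropped. It also shows that $v^*$ cannot be estimated from polynomially many samples on the class where (1.3) holds. On this class, validating a good policy is therefore strictly easier than computing the optimal value.

The validity of our bound is an instance of weak duality for the nonanticipativity constraints [18], also known as information relaxation [5]. The closest earlier work is that of Brown and Smith [4]. They show that linear penalties give tight bounds for convex dynamic programs when built from suitably selected gradients of the optimal value functions. Dual bounds have been derived from a given policy for optimal stopping [1], for portfolio choice [11], and by regression on simulated paths [26]. The error estimates known to us for general dynamic programs, as in [7], require accurate approximations of the value functions. Dual dynamic programming [10] works with such approximations too. The simulation methods of [6] and [25] compute decisions with mild dependence on $T$, but their guarantees are exponential in a power of the inverse accuracy. Wu and Rus [24] study certification of stopping policies from independent trajectories, and find a logarithmic saving over learning. We know of no earlier valid bound of polynomial cost, for a general class of multistage linear programs, whose tightness is controlled by the optimality gap of the given policy.

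In section 2 we define $\Gamma$ for arbitrary prices on the states. In section 3 we compute the prices, and in section 4 we prove (1.3) and (1.4). Section 5 contains the impossibility results.

## 2 Multistage gap bounds

Let $T\ge2$. The data process is $\xi_t=(\eta_t,d_t)$, $t=1,\dots,T$, where $\xi_1$ is deterministic and $d_1=0$. The vector $\eta_t$ determines $(c_t,B_t,A_t,b_t)$ and may contain further information. We call $d_t\in\mathbb R^n$ the *inflow*. A decision $x_t$ affects later stages through the *state* $y_t=S_tx_t\in\mathbb R^n$, which must lie in a given polytope $Y_t$. We put $Y_0=Y_T=\{0\}$ and $S_T=0$. The feasible set at stage $t$ is

$$X_t(y,\xi_t):=\{x\ge0:\ B_t(y+d_t)+A_tx=b_t,\ S_tx\in Y_t\}.$$

This is the linear model of [20], with the linking variables singled out and the right-hand side written as $b_t-B_td_t$.

We write $\mathbb E_t$ for expectation given the history $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and assume that we can sample from the conditional distributions. The Euclidean norm is $|\cdot|$, the $L^\lambda$ norm is $\|\cdot\|_\lambda$, and scalar products are written without transposes. The dynamic programming equations are

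$$Q_t(y):=\inf_{x\in X_t(y,\xi_t)}\{c_tx+\mathcal Q_{t+1}(S_tx)\},\qquad \mathcal Q_t(y):=\mathbb E_{t-1}Q_t(y), \tag{2.1}$$

with $\mathcal Q_{T+1}=0$ and $v^*=\mathcal Q_1(0)$. Dependence on the history is suppressed. We make the following assumptions.

**(A1)** The sets $X_t(y,\xi_t)$ are nonempty for all $y,d_t\in\mathbb R^n$ and all values of $\eta_t$. Each $Y_t$ has diameter at most $D$.

**(A2)** For every history, the functions $Q_t$ and $\mathcal Q_t$ are well defined, finite and $L$-Lipschitz on $\mathbb R^n$.

The Lipschitz property holds, for example, if the matrices $B_t$ are bounded and the equations may be violated at a bounded unit penalty. The functions in (2.1) are convex and the infima are attained. All minimizers below are chosen measurably.

Fix an implementable and feasible policy $\bar x_t=\bar x_t(\xi_{[t]})$, with states $\bar y_t=S_t\bar x_t$ and $\bar y_0=0$. By (A1) we may modify it on a null set so that it is feasible for all values of the inflows. Put

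$$C_t:=\sum_{s>t}c_s\bar x_s,\qquad G:=\mathbb EC_0-v^*.$$

**(A3)** For $t=0,\dots,T-1$ we have $\|C_t\|_4\le M$ and $\|Q_{t+1}(\bar y_t)\|_2\le M$.

The *regret* of the policy at stage $t$ is

$$a_t:=c_t\bar x_t+\mathcal Q_{t+1}(\bar y_t)-Q_t(\bar y_{t-1}).$$

It is nonnegative by (2.1), and $\|a_t\|_2\le4M$ by (A3). Telescoping gives

$$\mathbb E_{t+1}\sum_{s>t}a_s=\mathbb E_{t+1}C_t-Q_{t+1}(\bar y_t). \tag{2.2}$$

In particular, the total regret $R:=\sum_ta_t$ satisfies $\mathbb ER=G$ and $\|R\|_2\le4TM$.

Choose $\theta\in(0,1]$, and define

$$r:=\theta D,\qquad Z_t:=(1-\theta)\bar y_t+\theta Y_t .$$

The polytope $Z_t$ contains $\bar y_t$ and has diameter at most $r$. We generate one history, together with prices $q_t\in\mathbb R^n$, starting from $q_0=0$. For $t=1,\dots,T$ we perform three steps.

*Step 1.* Draw $\xi_t^1,\dots,\xi_t^N$ independently from the conditional distribution given $\xi_{[t-1]}$. For $t=1$ these are $N$ copies of $\xi_1$. A superscript $j$ denotes evaluation at the history $(\xi_{[t-1]},\xi_t^j)$. For $p=(p^1,\dots,p^N)$, let $\ell_t(p)$ be the optimal value of the two-stage linear program

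$$\begin{aligned}\operatorname*{Min}_{y,x^1,\dots,x^N}\quad&-q_{t-1}y+\frac1N\sum_{j=1}^N\big(c_t^jx^j+p^jS_tx^j\big)\\ \text{subject to}\quad& y\in Z_{t-1},\quad x^j\in X_t(y,\xi_t^j),\quad S_tx^j\in Z_t^j .\end{aligned} \tag{2.3}$$

The policy supplies the feasible point $(\bar y_{t-1},\bar x_t^1,\dots,\bar x_t^N)$. Let $\bar\ell_t(p)$ be its objective value.

*Step 2.* Choose prices $\hat p^j$ with $|\hat p^j|\le L$. The choice may use everything generated so far, as well as further simulation. Put $\gamma_t:=\bar\ell_t(\hat p)-\ell_t(\hat p)$.

*Step 3.* Draw $J$ uniformly from $\{1,\dots,N\}$, independently of everything so far. Set $\xi_t:=\xi_t^J$ and $q_t:=\hat p^J$.

Our estimator is

$$\Gamma:=\theta^{-1}\sum_{t=1}^T\gamma_t . \tag{2.4}$$

Each $\gamma_t$ is a two-stage gap of the form (1.2). Only one of the $N$ nodes at each stage is passed on to the next stage.

**Proposition 2.1.** *Suppose that* (A1)–(A3) *hold. Then, however the prices are chosen in Step 2,*

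$$\Gamma\ge0,\qquad \mathbb E\Gamma\ge G,\qquad \|\Gamma\|_2\le4T(M/\theta+LD).$$

*Proof.* Clearly $\gamma_t\ge0$. Because $J$ is independent, the expectation of an average over $j$ equals the expectation of its $J$-th term. Moreover, the selected history and each history $(\xi_{[t-1]},\xi_t^j)$ have the true distribution.

Let $x_t^*$ be an optimal policy obtained from (2.1), with states $y_t^*$. Its stage costs are integrable by (A2) and (A3). The policy $(1-\theta)\bar x+\theta x^*$ is feasible and has its states in the sets $Z_t$, so it supplies a feasible point of (2.3). Consequently

$$\theta^{-1}\mathbb E\gamma_t\ge\mathbb E\big[c_t(\bar x_t-x_t^*)+q_t(\bar y_t-y_t^*)-q_{t-1}(\bar y_{t-1}-y_{t-1}^*)\big].$$

On summing over $t$ the price terms cancel, and we obtain $\mathbb E\Gamma\ge G$.

At any feasible point of (2.3),

$$c_t^jx^j\ge Q_t^j(y)-\mathcal Q_{t+1}^j(S_tx^j)\ge c_t^j\bar x_t^j-a_t^j-2Lr .$$

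The price terms differ from those of the policy by at most $2Lr$. Hence (2.3) has an optimal solution, and $\gamma_t\le N^{-1}\sum_ja_t^j+4Lr$. This gives the last assertion. $\square$

Let $\underline v$ be the average of $N'$ independent replications of $C_0-\Gamma$. Then $\underline v$ is a valid statistical lower bound, with

$$v^*-\mathbb E\underline v=\mathbb E\Gamma-G .$$

Its standard deviation is at most $5T(M/\theta+LD)/\sqrt{N'}$, so Chebyshev's inequality yields finite-sample confidence bounds. It remains to find prices that make $\mathbb E\Gamma$ small.

## 3 Conditional sampling of prices

The price $\hat p^j$ should approximate a subgradient of $\mathcal Q_{t+1}^j$, and the $N$ prices must also be compatible with the inherited price $q_{t-1}$. We obtain both properties from a saddle point iteration. Its analysis uses the standard estimates of stochastic approximation [14]. Averaged iterates were used to construct lower bounds for static problems in [12].

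Suppose that, for $t<T$ and $w\in Z_t$, one fresh simulated continuation of $\xi_{[t]}$ gives a random vector $g\in\mathbb R^n$ with mean $\mu_t(w)$ and second moment at most $\kappa_t^2$. Here $\kappa_t$ depends only on the history, and $\|\kappa_t\|_2\le\kappa$. Let $\Delta_t\ge0$ be a function of the history such that

$$\mathcal Q_{t+1}(y)\ge\mathcal Q_{t+1}(w)+\mu_t(w)(y-w)-\Delta_t\qquad\text{for all } w,y\in Z_t. \tag{3.1}$$

For $t=T$ we take $g=0$ and $\Delta_T=0$. The procedure does not need to know $\Delta_t$.

Step 2 is carried out as follows. Start from $p_1^j=0$ and $w_1^j=\bar y_t^j$. For $k=1,\dots,N$, solve (2.3) with the prices $p_k$, and let $y_k^j=S_tx^j$ be the resulting states. Draw $g_k^j$ at the point $w_k^j$, and set

$$p_{k+1}^j=\Pi_{\{|p|\le L\}}\Big(p_k^j+\frac{L\,(y_k^j-w_k^j)}{r\sqrt N}\Big),\qquad w_{k+1}^j=\Pi_{Z_t^j}\Big(w_k^j-\frac{r\,(g_k^j-p_k^j)}{(L+\kappa)\sqrt N}\Big), \tag{3.2}$$

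where $\Pi$ denotes Euclidean projection. Finally put $\hat p^j=N^{-1}\sum_{k=1}^Np_k^j$.

One replication of $\Gamma$ then uses at most $TN(N+1)$ simulated scenarios or parts of scenarios. It solves $T(N+1)$ linear programs of the form (2.3) and computes the projections (3.2).

**Proposition 3.1.** *Suppose that* (A1)–(A3) *and* (3.1) *hold, and that the prices are computed as above. Then*

$$\mathbb E\Gamma\le\frac1\theta\Big(G+\sum_{t=1}^{T-1}\mathbb E\Delta_t\Big)+\frac{3TD(L+\kappa)}{\sqrt N}. \tag{3.3}$$

*Proof.* Define

$$W_t(p):=\min_{y\in Z_t}\{\mathcal Q_{t+1}(y)-py\},$$

so that $W_0(0)=v^*$ and $W_T=0$. Fix $t$. Let $m_t$ be the optimal value of (2.3) when each term $p^jS_tx^j$ is replaced by $\mathcal Q_{t+1}^j(S_tx^j)$. This value is attained: minimizing first with the states fixed leaves a polyhedral function plus a continuous function on a compact set. We estimate $m_t$ from both sides.

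*Lower estimate.* Condition on everything generated before Step 1. Let $y^\circ$ attain $W_{t-1}(q_{t-1})$. There is $s\in\partial\mathcal Q_t(y^\circ)$ with $(s-q_{t-1})(y-y^\circ)\ge0$ on $Z_{t-1}$. The subdifferential of a finite expectation of convex functions is the expectation of their subdifferentials [22, Chapter 7]. Thus $s$ is the conditional mean of a measurable selection of $\partial Q_t(y^\circ)$. The average $\hat s$ of this selection over the $N$ nodes satisfies $\mathbb E|\hat s-s|\le L/\sqrt N$. By (2.1),

$$m_t\ge\min_{y\in Z_{t-1}}\Big\{\frac1N\sum_jQ_t^j(y)-q_{t-1}y\Big\}\ge\frac1N\sum_jQ_t^j(y^\circ)-q_{t-1}y^\circ-r|\hat s-s| .$$

Therefore

$$\mathbb Em_t\ge\mathbb EW_{t-1}(q_{t-1})-Lr/\sqrt N. \tag{3.4}$$

This dimension-free estimate follows the argument of [9].

*Upper estimate.* Take a solution of the problem defining $m_t$. By the optimality conditions, there are subgradients $p_*^j$ of $\mathcal Q_{t+1}^j$ at its states such that it also solves (2.3) with prices $p_*$. Hence $|p_*^j|\le L$, and for every $k$,

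$$\begin{aligned}m_t&=\ell_t(p_*)+\frac1N\sum_jW_t^j(p_*^j)\\ &\le\ell_t(p_k)+\frac1N\sum_j\Big[\mathcal Q_{t+1}^j(w_k^j)-p_k^jw_k^j+(p_*^j-p_k^j)(y_k^j-w_k^j)\Big].\end{aligned} \tag{3.5}$$

The inequality results from inserting the $k$-th solution of (2.3) in $\ell_t(p_*)$, and the point $w_k^j$ in $W_t^j(p_*^j)$.

Recall that projected steps $u_{k+1}=\Pi(u_k-\beta f_k)$ on a closed convex set satisfy, for each $u$ in that set,

$$\sum_kf_k(u_k-u)\le\frac{|u_1-u|^2}{2\beta}+\frac\beta2\sum_k|f_k|^2. \tag{3.6}$$

Fix $j$ and omit it from the notation. Since $|y_k-w_k|\le r$, applying (3.6) to the prices gives

$$\frac1N\sum_k(p_*-p_k)(y_k-w_k)\le\frac{Lr}{\sqrt N}. \tag{3.7}$$

Next, let $y$ attain $W_t(\hat p)$, and put $e_k:=g_k-\mu_t(w_k)$. By (3.1),

$$\begin{aligned}\sum_k\big[\mathcal Q_{t+1}(w_k)-p_kw_k\big]-NW_t(\hat p)\le{}& N\Delta_t+\sum_k(g_k-p_k)(w_k-y)\\&+\sum_ke_k(\bar y_t-w_k)+r\Big|\sum_ke_k\Big| .\end{aligned}$$

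By (3.6), the first sum on the right has expectation at most $r(L+\kappa)\sqrt N$. The $e_k$ are martingale differences with $\mathbb E|e_k|^2\le\kappa^2$. So the second sum has expectation zero, and the last term has expectation at most $r\kappa\sqrt N$.

Now average (3.5) over $k$, and use these estimates, (3.7) and the concavity of $\ell_t$. We obtain

$$\mathbb Em_t\le\mathbb E\ell_t(\hat p)+\mathbb EW_t(q_t)+\mathbb E\Delta_t+2r(L+\kappa)/\sqrt N. \tag{3.8}$$

Combining (3.4) and (3.8) and summing over $t$ gives

$$\sum_t\mathbb E\ell_t(\hat p)\ge v^*-\sum_t\mathbb E\Delta_t-3Tr(L+\kappa)/\sqrt N .$$

On the other hand $\sum_t\mathbb E\bar\ell_t(\hat p)=\mathbb EC_0$, because the price terms cancel. Subtracting and dividing by $\theta$ proves (3.3). $\square$

The errors in (3.3) add up over the stages. They are not multiplied, as they would be if one bounded the gap at each stage by a multiple of the gap at the next.

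## 4 Tightness of the bounds

We now obtain the vectors $g$ from the policy. Although the policy is only a function of the data, it can be restarted from a state that it did not choose. Suppose that the state after stage $t$ is $\bar y_t+z$. We report the inflow $d_{t+1}+z$ to the policy in place of $d_{t+1}$, and report all other data truthfully. The resulting decisions are implementable and feasible from $\bar y_t+z$.

Denote their total cost by $C_t(z)$, and put

$$V_t(z):=\mathbb E_tC_t(z),\qquad \varphi_t(z):=V_t(z)-\mathcal Q_{t+1}(\bar y_t+z). \tag{4.1}$$

By (2.1), $\varphi_t(z)\ge0$ whenever the restarted stage costs are conditionally integrable. By (2.2), $\mathbb E\varphi_t(0)\le G$. In general $G$ says nothing about $\varphi_t(z)$ for $z\neq0$. The following assumption, of the kind used in smoothed analysis [23], changes this.

**(A4)** For $t\ge2$ we have $d_t=\bar d_t+\sigma\zeta_t$, where $0<\sigma\le D$. The $\zeta_t$ are independent standard normal vectors, independent of the whole process $(\eta,\bar d)$. When the simulator continues a history $\xi_{[t]}$, it also reports $\zeta_{t+1}$.

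The process $(\eta,\bar d)$ is arbitrary, and decisions still depend on $(\eta,d)$ only. Every Gaussian inflow process that is independent of $\eta$ and has joint covariance matrix at least $\sigma^2I$ has such a representation. The condition $\sigma\le D$ can always be met by enlarging $D$.

For the linear rate we also assume that the noise can be recognized, so that it carries no information about later data.

**(A5)** The vector $\bar d_t$ is a function of $(\eta_1,\dots,\eta_t)$.

For a standard normal vector $\zeta$, let $\Lambda(v,\zeta):=\exp(v\zeta-|v|^2/2)$. A Gaussian change of variables gives, for measurable $f$ and $\lambda\ge1$,

$$\big\|f(\zeta-v)\Lambda(v,\zeta)\big\|_\lambda=e^{(\lambda-1)|v|^2/2}\,\big\|f(\zeta+(\lambda-1)v)\big\|_\lambda . \tag{4.2}$$

Under (A4), restarting the policy amounts to shifting $\zeta_{t+1}$ by $z/\sigma$ while all the other underlying variables stay fixed. Therefore the restarted costs are conditionally integrable, and

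$$V_t(z)=\mathbb E_t\big[C_t\,\Lambda(z/\sigma,\zeta_{t+1})\big]. \tag{4.3}$$

In particular $V_t$ is smooth, however irregular the policy is.

In (3.2) we use the score function estimator [19]

$$g:=\sigma^{-1}C_t\,(\zeta_{t+1}-v)\,\Lambda(v,\zeta_{t+1}),\qquad v:=(w-\bar y_t)/\sigma . \tag{4.4}$$

Its mean is $\mu_t(w)=\nabla V_t(w-\bar y_t)$. To compute it, we run the policy only on scenarios of the true process.

We shall always have $r\le\sigma/2$, and hence $|v|\le1/2$. Put $M_t:=(\mathbb E_tC_t^4)^{1/4}$. Hölder's inequality and (4.2) give

$$(\mathbb E_t|g|^2)^{1/2}\le\sigma^{-1}M_t\,e^{3/8}\big(3^{1/4}\sqrt n+3/2\big)\le5\sqrt n\,M_t/\sigma .$$

Given $\varepsilon>0$, we accordingly take

$$\kappa:=\frac{5\sqrt n\,M}{\sigma},\qquad N:=\Big\lceil\Big(\frac{6TD(L+\kappa)}{\varepsilon}\Big)^2\Big\rceil . \tag{4.5}$$

The last term of (3.3) is then at most $\varepsilon/2$.

**Theorem 4.1.** *Suppose that* (A1)–(A5) *hold. Let $\varepsilon>0$, and put*

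$$\lambda:=2+2\ln\Big(1+\frac{100\,T^2DM}{\sigma\varepsilon}\Big),\qquad\theta:=\frac{\sigma}{D\sqrt{\lambda T}} .$$

*Then the estimator* (2.4)*, computed with* (3.2)*,* (4.4) *and* (4.5)*, satisfies*

$$G\le\mathbb E\Gamma\le23\,\frac D\sigma\sqrt{\lambda T}\;G+\varepsilon .$$

*Proof.* The first inequality is Proposition 2.1. For the second, we express the errors in the slopes at all stages through the single nonnegative variable $R$.

By (A5), the conditional distribution of the future does not depend on past inflows. Hence $Q_{t+1}(y)$ depends on $y$ and $d_{t+1}$ only through their sum, and

$$\mathcal Q_{t+1}(\bar y_t+z)=\mathbb E_t\big[Q_{t+1}(\bar y_t)\,\Lambda(z/\sigma,\zeta_{t+1})\big].$$

Also $\zeta_{t+1}$ is a function of $\xi_{[t+1]}$. Subtracting from (4.3) and using (2.2), we find

$$\varphi_t(z)=\mathbb E_t\Big[\Lambda(z/\sigma,\zeta_{t+1})\sum_{s>t}a_s\Big]. \tag{4.6}$$

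Both $\mathcal Q_{t+1}$ and $\varphi_t$ are smooth, and $\mu_t(w)=\nabla\mathcal Q_{t+1}(w)+\nabla\varphi_t(w-\bar y_t)$. By convexity, (3.1) holds with

$$\Delta_t=r\max_{|z|\le r}|\nabla\varphi_t(z)| .$$

Let $\rho:=r/\sigma=(\lambda T)^{-1/2}$. For $|u|=1$ and $|v|\le\rho$, define

$$\psi(u,v,\zeta):=\big(u(\zeta-v)\big)\Lambda(v,\zeta).$$

This variable has mean zero, and $\sum_{s\le t}a_s$ is a function of $\xi_{[t]}$. Differentiating (4.6) therefore gives

$$u\nabla\varphi_t(\sigma v)=\sigma^{-1}\,\mathbb E_t\big[R\,\psi(u,v,\zeta_{t+1})\big].$$

Choose $(u_t,v_t)$, as a function of $\xi_{[t]}$, to maximize the left side. Then

$$\frac1\theta\sum_t\mathbb E\Delta_t=\frac D\sigma\,\mathbb E[RH],\qquad H:=\sum_{t=1}^{T-1}\psi(u_t,v_t,\zeta_{t+1}). \tag{4.7}$$

We claim that $\|H\|_\lambda\le8\sqrt{\lambda T}$. A standard normal variable has $L^\lambda$ norm at most $\sqrt\lambda$. Since $u_t$ is a unit vector determined by $\xi_{[t]}$, the sum $\sum_tu_t\zeta_{t+1}$ is normal with variance $T-1$. Thus

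$$\Big\|\sum_t\psi(u_t,0,\zeta_{t+1})\Big\|_\lambda\le\sqrt{\lambda T}.$$

Furthermore, for $s\in[0,1]$,

$$\frac{d}{ds}\psi(u,sv,\zeta)=\Big[\big(u(\zeta-sv)\big)\big(v(\zeta-sv)\big)-uv\Big]\Lambda(sv,\zeta).$$

We have $\lambda\rho^2\le1/2$. By (4.2) and the Cauchy–Schwarz inequality, the $L^\lambda$ norm of this derivative is at most

$$e^{1/4}\rho\Big[\big(\sqrt{2\lambda}+\sqrt{\lambda/2}\big)^2+1\Big]\le7\lambda\rho .$$

Integrating in $s$, conditionally on $\xi_{[t]}$, we get

$$\|\psi(u_t,v_t,\zeta_{t+1})-\psi(u_t,0,\zeta_{t+1})\|_\lambda\le7\lambda\rho .$$

Since $7T\lambda\rho=7\sqrt{\lambda T}$, the claim follows.

Let $\lambda'$ be the exponent conjugate to $\lambda$. Interpolation between $L^1$ and $L^2$, followed by the weighted arithmetic–geometric mean inequality, gives

$$\|R\|_{\lambda'}\le G^{1-2/\lambda}(4TM)^{2/\lambda}=(eG)^{1-2/\lambda}\big(4TMe^{1-\lambda/2}\big)^{2/\lambda}\le eG+\frac{8TM}{\lambda}e^{1-\lambda/2}.$$

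Here we used $R\ge0$, so that $\|R\|_1=G$. By Hölder's inequality, the quantity in (4.7) is at most

$$8e\,\frac D\sigma\sqrt{\lambda T}\,G+\frac{64}{\sqrt\lambda}\,\frac{T^{3/2}DM}{\sigma}\,e^{1-\lambda/2}.$$

The second term is at most $\varepsilon/2$ by the choice of $\lambda$. Substitute in (3.3), and note that $1+8e<23$. $\square$

Without (A5), a false report of the inflow also misleads the policy about the future, and (4.6) fails. We use instead that the convex function $\mathcal Q_{t+1}(\bar y_t+\cdot)$ lies below the smooth function $V_t$ and nearly touches it at zero. This is a quantitative form of the argument of Benveniste and Scheinkman [2].

**Theorem 4.2.** *Suppose that* (A1)–(A4) *hold. Let $\varepsilon>0$ and $\delta\in(0,M]$, and put $\theta:=\frac{\sigma}{2D}\sqrt{\delta/M}$. Then the estimator* (2.4)*, computed with* (3.2)*,* (4.4) *and* (4.5)*, satisfies*

$$G\le\mathbb E\Gamma\le2T\,\frac D\sigma\sqrt{\frac M\delta}\,(2G+\delta)+\varepsilon .$$

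*In particular,* (1.4) *holds.*

*Proof.* Let $|u|=1$ and $|v|\le1/2$. By (4.3), the second derivative of $V_t$ at $\sigma v$ in the direction $u$ equals

$$\sigma^{-2}\,\mathbb E_t\Big[C_t\Big(\big(u(\zeta_{t+1}-v)\big)^2-1\Big)\Lambda(v,\zeta_{t+1})\Big].$$

By (4.2) with $\lambda=2$, its absolute value is at most

$$\sigma^{-2}M_t\,e^{1/8}\big(2+4|v|^2+|v|^4\big)^{1/2}\le2M_t/\sigma^2=:K_t .$$

Since $\varphi_t\ge0$ and $\mathcal Q_{t+1}$ is convex, it follows for $|z|\le r$ that

$$\varphi_t(z)\le\varphi_t(z)+\varphi_t(-z)\le2\varphi_t(0)+K_tr^2 .$$

Let $w=\bar y_t+z$ and $y=\bar y_t+z'$ belong to $Z_t$. Then

$$\begin{aligned}\mathcal Q_{t+1}(w)+\mu_t(w)(y-w)&\le V_t(z)+\nabla V_t(z)(z'-z)\\ &\le V_t(z')+\tfrac12K_tr^2\\ &\le\mathcal Q_{t+1}(y)+2\varphi_t(0)+\tfrac32K_tr^2 .\end{aligned}$$

Thus (3.1) holds with $\mathbb E\Delta_t\le2G+3Mr^2/\sigma^2\le2G+\delta$. Now apply Propositions 2.1 and 3.1. $\square$

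We add a few remarks. The dimension $n$ does not appear explicitly in either bound on $\mathbb E\Gamma$. Assumptions (A4) and (A5) are needed only for tightness: by Proposition 2.1, poor gradient estimates cannot make the bound invalid. For the same reason, $\theta$ may be tuned on pilot runs, provided that the final replications use fresh samples. For an optimal policy, both theorems give valid lower bounds of arbitrarily small bias from polynomially many scenarios.

The construction also applies without noise, for instance to finite scenario trees, if the policy is good from every state.

**Proposition 4.3.** *Suppose that* (A1)–(A3) *hold and $\delta>0$. Suppose also that, for $1\le t<T$, every history and every $z\in\mathbb R^n$,*

$$0\le\varphi_t(z)\le\delta,\qquad \mathbb E_tC_t(z)^2\le(M+L|z|)^2 .$$

*Put $\theta:=1$, $h:=(D\delta/(L\sqrt n))^{1/2}$ and $\kappa:=\sqrt n\,(M+LD)/h+2Ln$. In* (3.2) *use $g:=h^{-1}C_t(w-\bar y_t+h\chi)\chi$, where $\chi$ is an independent standard normal vector. Then*

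$$G\le\mathbb E\Gamma\le G+2Tn^{1/4}\sqrt{LD\delta}+3TD(L+\kappa)/\sqrt N .$$

*Proof.* We have $\mathbb E_t|g|^2\le h^{-2}\,\mathbb E[(M+LD+Lh|\chi|)^2|\chi|^2]\le\kappa^2$. The convex function $\mathcal Q^h(y):=\mathbb E_\chi\mathcal Q_{t+1}(y+h\chi)$ satisfies $0\le\mathcal Q^h-\mathcal Q_{t+1}\le Lh\sqrt n$. Moreover

$$|\mu_t(w)-\nabla\mathcal Q^h(w)|=h^{-1}\big|\mathbb E_\chi[\varphi_t(w-\bar y_t+h\chi)\chi]\big|\le\delta/h .$$

Hence (3.1) holds with $\Delta_t=Lh\sqrt n+D\delta/h=2n^{1/4}\sqrt{LD\delta}$. Apply Propositions 2.1 and 3.1. $\square$

## 5 Limits of polynomial sampling

In this section an *instance* is a problem together with a feasible policy. A *procedure* is given the constants in the assumptions and the tolerances $\varepsilon$ and $\delta$. It may evaluate the policy and compute without restriction. It learns about the distribution through sampling calls, each of which returns one conditional continuation of an adaptively chosen history.

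Let $\Theta$ be the sum of $T,n,D,L,M$ and the largest dimension of the matrices $A_t$. Put

$$P:=\Theta+\sigma^{-1}+\delta^{-1}+\varepsilon^{-1},$$

omitting the terms that do not apply.

**Theorem 5.1.** *Let $k\ge1$ and $\alpha\in(0,1/2]$, and put $K:=(\Theta+\ln P)^k$. No procedure making at most $P^k$ sampling calls can achieve any one of the following for all values of the parameters, even with $\sigma\le1$:*

(i) *return $\Gamma$ with $G\le\mathbb E\Gamma\le K\sigma^{\alpha-1}G+\varepsilon$ on all instances satisfying* (A1)–(A5)*;*

(ii) *return $\Gamma$ with $\mathbb E\Gamma\ge G$ on all instances satisfying* (A1)–(A4)*, and with $\mathbb E\Gamma\le K\sigma^{-k}\delta^{1/2+\alpha}+\varepsilon$ on those with $G\le\delta$;*

(iii) *return $\Gamma$ with $\mathbb E\Gamma\ge G$ on all instances satisfying* (A1)–(A3)*, and with $\mathbb E\Gamma\le\varepsilon$ on those with $G=0$;*

(iv) *estimate $v^*$ within $\varepsilon$, with probability at least $2/3$, on all instances satisfying* (A1)–(A5)*.*

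The proof hides one bit in the leaves of a tree by repeated secret sharing. This use of linear codes is standard in cryptography (see, e.g., [3]).

*Proof. A hidden bit.* Fix an integer $s>18^{2k/\alpha}$, and a power of two $m\ge s$ with $m^s<e^{m/8}$. Evaluate the polynomials of degree less than $s$ over the field with $m$ elements at all points of that field. Then apply a fixed nonzero $\mathbb F_2$-linear functional to each value. This gives a linear code $\mathcal C_0\subset\{0,1\}^m$ with at most $m^s$ words, in which any $s$ coordinates of a uniformly chosen word are independent fair bits.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. Hence some coset $\mathcal C_1$ of $\mathcal C_0$ is at distance greater than $m/4$ from $\mathcal C_0$. Put $\mathcal C:=\mathcal C_0\cup\mathcal C_1$.

Label the complete $m$-ary tree of depth $T-1$ as follows. The children of a node labelled $b$ receive the bits of a uniformly chosen word of $\mathcal C_b$, independently for different nodes. Let $\mathbb P_b$ be the distribution of the labelling when the root has label $b$.

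In a tree of depth $i$, the labels of any set of fewer than $s^i$ leaves have the same joint distribution under $\mathbb P_0$ and $\mathbb P_1$. This is trivial for $i=0$. For $i\ge1$, fewer than $s$ subtrees of the root contain $s^{i-1}$ or more of the chosen leaves. The roots of these subtrees carry independent fair bits under both distributions. Given the labels of the children of the root, the subtrees are independent. By induction, the chosen leaves in each remaining subtree have a distribution that does not depend on the label of its root. This proves the assertion.

The same holds for adaptive inspection of fewer than $s^i$ leaves. Indeed, once all other randomness is fixed, each possible record of inspections prescribes the labels of a fixed set of that size.

*The instances.* Fix a labelling and $h\in(0,1]$. Let $j_2,\dots,j_T$ be independent and uniform on $\{1,\dots,m\}$, and let $\beta_t$ be the label of the node $(j_2,\dots,j_t)$. The data $\eta_t$ consist of this node. At the last stage they also contain $\beta_T$.

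At each stage $t<T$ we choose $u_t\in\mathbb R_+^{\mathcal C}$ with $\sum_cu_{t,c}\le1$. Put $n:=(T-1)|\mathcal C|$ and $u:=(u_1,\dots,u_{T-1})\in\mathbb R^n$. For $b\in\{0,1\}$, define

$$O_t(b):=\sum_{c\in\mathcal C_b}u_{t,c},\qquad I_t(b):=\sum_{c\in\mathcal C:\ c_{j_t}=b}u_{t-1,c},\qquad\pi:=O_1(0).$$

Let $f_1,\dots,f_{2T-3}$ be the following linear forms in $u$:

$$O_t(b)-I_t(b)\quad(2\le t<T,\ b=0,1),\qquad I_T(1-\beta_T).$$

Put $\Psi(u):=\sum_i|f_i(u)|$. Each form is nonzero with coefficients in $\{0,\pm1\}$, and each coordinate occurs in at most two forms. Thus $\Psi$ is $2$-Lipschitz for the $\ell_1$ norm $|\cdot|_1$.

For $t<T$ the state equation is

$$y_t=y_{t-1}+d_t+E_tu_t+z_t,\qquad y_t\in[-T-1,T+1]^n,$$

where $E_t$ places $u_t$ in the $t$-th block and $z_t$ is a free correction. Stage $t$ costs $2|z_t|_1$, and the first stage has the additional cost $-h\pi$. The last stage costs $\Psi(y_{T-1}+d_T)$. After splitting free variables and adding slacks, this is a problem of the form (2.1). It satisfies (A1) and (A2) with $D=2(T+1)\sqrt n$ and $L=2\sqrt n$.

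Write $\omega_t:=d_1+\dots+d_t$. We use two inflow processes, both independent of $\eta$.

(a) $d_t=\sigma\zeta_t$ for $t\ge2$, with $0\le\sigma\le1/T$. If $\sigma>0$, then (A4) and (A5) hold.

(b) $\omega_2,\dots,\omega_T$ are independent standard normal vectors. The map from $d$ to $\omega$ has norm at most $T$, so $(d_2,\dots,d_T)$ has covariance at least $T^{-2}I$. Hence (A4) holds with $\sigma=1/T$.

For an implementable choice of $u$, let

$$F(u):=\mathbb E[-h\pi+\Psi(u+\omega_T)] .$$

By the Lipschitz property of $\Psi$, every policy with controls $u$ costs at least $F(u)$. Conversely, let $o_t$ be $\omega_t$ minus its projection on $[-T,T]^n$, with $o_0=0$. The corrections $z_t=o_{t-1}-o_t$ are feasible. The coordinates of $\omega_t$ have variance at most one, so the resulting cost exceeds $F(u)$ by at most

$$4\sum_{t<T}\mathbb E|o_t|_1\le\tau:=4Tn\,e^{-T^2/2}.$$

When $\sigma=0$ we can take $\tau=0$.

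The policy to be validated uses $u=0$ and these corrections. It is the same function of the data for every labelling, and it satisfies (A3) with $M=6Tn$. We have

$$\inf F\le v^*\le\inf F+\tau,\qquad\big|G-(F(0)-\inf F)\big|\le\tau. \tag{5.1}$$

*Root label $0$.* Let $u_t$ be the unit vector of the word carried by the children of the current node. Then $\pi=1$ and all $f_i(u)$ vanish, so $F(u)=F(0)-h$. Therefore

$$G\ge h-\tau. \tag{5.2}$$

*Root label $1$.* Every word of $\mathcal C_{1-\beta_t}$ disagrees with the children of the current node in more than $m/4$ places. For every implementable $u$, it follows that

$$\mathbb E\,I_{t+1}(1-\beta_{t+1})\ge\tfrac14\,\mathbb E\,O_t(1-\beta_t).$$

Start from $O_1(1-\beta_1)=\pi$, and use $O_t\ge I_t-|O_t-I_t|$ at the intermediate stages. This yields

$$\mathbb E\Psi(u)\ge4^{-T}\pi. \tag{5.3}$$

In case (a), take $h=4^{-T}$. By (5.3) and the triangle inequality, $F(u)\ge-\mathbb E\Psi(\omega_T)=-F(0)$. Since $F(0)\le2n\sigma\sqrt T$, we get

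$$G\le4n\sigma\sqrt T+\tau. \tag{5.4}$$

In case (b), $\omega_T$ is independent of $u$ and of the forms. Conditionally on these, $f_i(\omega_T)$ is centered normal with standard deviation between $1$ and $\sqrt n$. For such a variable $\chi$, the even function $x\mapsto\mathbb E|x+\chi|$ has second derivative at least $2/(5\sqrt n)$ on $[-1,1]$. Since $|f_i(u)|\le1$, the Cauchy–Schwarz inequality and (5.3) give

$$F(u)-F(0)\ge-h\pi+\frac1{5\sqrt n}\sum_i\mathbb Ef_i(u)^2\ge-h\pi+\frac{16^{-T}\pi^2}{10\,T\sqrt n}.$$

Minimizing over $\pi$, we obtain

$$G\le3T\sqrt n\,16^Th^2+\tau. \tag{5.5}$$

*Choice of parameters.* Let $T\to\infty$ with $s$ and $m$ fixed. Put $\varepsilon=h/3$, and choose the other parameters as follows.

| Assertion | Inflow | $h$ | Other parameters |
|---|---|---|---|
| (i), (iv) | (a) | $4^{-T}$ | $\sigma=5^{-T/\alpha}$ |
| (ii) | (b) | $17^{-T/\alpha}$ | $\sigma=1/T,\ \delta=17^Th^2$ |
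| (iii) | (a) | $4^{-T}$ | $\sigma=0$ |

In each case $\Theta$ and $K$ grow polynomially in $T$, and $\tau$ decays faster than any exponential. For large $T$ we have $P\le18^{2T/\alpha}$, and hence $P^k<s^{T-1}$. A sampling call reveals at most one leaf label. Consequently, the output of the procedure has the same distribution whether the labelling is drawn from $\mathbb P_0$ or from $\mathbb P_1$.

In (i)–(iii), (5.2) forces $\mathbb E\Gamma\ge h-o(h)$ when the root label is $0$. Suppose that the root label is $1$.

- In (i), (5.4) gives $K\sigma^{\alpha-1}G=o(h)$, because $\sigma^\alpha=5^{-T}$.
- In (ii), (5.5) gives $G\le\delta$ for large $T$, and $\delta^{1/2+\alpha}\le17^{-T}h$.
- In (iii), (5.4) gives $G=0$.

So in all three cases $\mathbb E\Gamma\le h/3+o(h)$. Averaging over the labellings gives a contradiction.

In (iv) we have $F(0)=o(h)$. By (5.1), $v^*\le-h+o(h)$ for root label $0$, and $v^*\ge-o(h)$ for root label $1$. For large $T$, the estimate would thus lie below $-h/2$ with probability at least $2/3$ under $\mathbb P_0$, and with probability at most $1/3$ under $\mathbb P_1$. This is again impossible. $\square$

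## 6 Conclusions

Of the two difficulties identified in [20], only the construction of a good policy remains for problems satisfying (A1)–(A4). Once a sufficiently good policy is available, its simulated costs determine prices that give a tight and valid lower bound. Conditional sampling is still used, but one replication needs about $TN^2$ scenarios in place of $N^{T-1}$.

How tight the bound can be depends on the noise. If the noise carries no information about the future, the certified gap is at most linear in the true gap, up to the tolerance $\varepsilon$. Under general serial dependence a square root is attainable and, in the worst case, necessary. Without noise, polynomially many samples may fail to validate even an optimal policy.

The guarantees have limitations. The noise must reach every state coordinate. The factors in (1.3) and (1.4) can be large, so these estimates are informative only for policies with a small gap. We have not optimized the sample size (4.5) or tested the method numerically. We also do not know whether the factor $\sqrt T$ in Theorem 4.1 is necessary.
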